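\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,enumerate,mathtools,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Independent Bands of Skew-Diagonals]{Bulk Universality for Random Matrices with Independent Bands of Skew-Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the local eigenvalue statistics of real symmetric $n\times n$ random matrices whose skew-diagonals are grouped into independent bands. The entries are centered with bounded moments, and their covariance matrix is bounded from below. Inside a band, correlations need not decay and the joint law may be discrete. We prove that the bulk statistics, averaged over the energy, are those of the GOE. For bands of width at most $n^{1/4-\delta}$, and in particular for independent skew-diagonals, nothing else is assumed. Under a Lyapunov condition on their operator norms, the bands may widen with their distance from a corner of the matrix, so that there are only $n^{\eps}$ of them. This yields symmetric sign matrices with GOE statistics that are generated from $n^\eps$ random bits, for every $\eps>0$.
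\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a Wigner matrix is universal on two scales. The empirical eigenvalue distribution converges to the semi-circle law, and on the scale of single spacings the eigenvalues behave like those of the Gaussian Orthogonal Ensemble (GOE). One would like to know how much independence each of these statements needs.

On the global scale a lot of dependence is allowed. Friesen and L\"owe \cite{FL1,FL2} studied matrices with independent diagonals, and Schubert \cite{Sch} studied matrices with independent skew-diagonals. Apart from moment bounds, their conditions concern only covariances. In \cite{Sch}, weak correlations give the semi-circle law. A constant correlation $c$ gives a measure $\nu_c$, the free convolution of a semi-circle law and a multiple of the Hankel law of \cite{BDJ}. Global laws are also known for general sums of independent matrices \cite{BvH,CDBBT} and for matrices built from little randomness \cite{SXT}; see \cite{BT,BDM} for recent work.

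Results on the local scale ask for much more. The universality theorems for correlated matrices in \cite{AEK,Che,EKS} assume that distant entries are nearly independent. This excludes a skew-diagonal filled with low temperature Curie--Weiss spins. It also excludes uncorrelated signs that are all determined by a few of them. The comparison theorems of \cite{BvH} allow such dependence, but they resolve the spectrum only on scales far above the spacing.

In this paper we prove GOE statistics for these ensembles as soon as the covariance matrix of the entries is bounded from below. No structure is required of the covariance, and so the global law is in general not explicit. Moreover, the skew-diagonals need not be independent of each other. It suffices that bands of $n^{1/4-\delta}$ consecutive skew-diagonals are independent. Under a condition on their norms, $n^\eps$ independent bands of graded widths are enough. The local statistics are always averaged over an interval of energies.

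The difficulty is that the independent parts of the matrix are large. Replacing a single long skew-diagonal already moves the eigenvalues by about one spacing, and a wide band moves them by many spacings. If the entries are discrete, these parts cannot be changed by a small amount either. Hence the usual comparison with a matrix that has a small GOE component is not available.

Our starting point is that the skew-diagonals near a corner are short. The upper left $\ell\times\ell$ block carries the fraction $(\ell/n)^2$ of the variance. If the eigenvectors are equidistributed, a Gaussian perturbation of this block acts on neighbouring eigenvalues like Dyson Brownian motion run for a time $(\ell/n)^2$. To reach the spectral scale $\eta$, we therefore replace by Gaussian matrices only the bands that meet a corner of size slightly above $n\sqrt\eta$. On the scale $\eta$ these bands are small. The Gaussian corner in turn carries the equidistribution of the eigenvectors down to the scale $\eta$, and the argument can be repeated with a smaller corner. After finitely many steps the corner has size about $\sqrt n$, and the theorem of Landon, Sosoe and Yau \cite{LSY} applies. The origins of the techniques are discussed in Remark \ref{rem:methods}.

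The paper is organized as follows. Section \ref{sec:main} contains the model and the results. In Section \ref{sec:prelim} we fix notation and state the local estimates on which the results rest. These are proved in Section \ref{sec:local}. The theorems are deduced in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$ if, for every $\gamma>0$, we have $|\xi|\le n^\gamma\zeta$ with overwhelming probability, uniformly in all parameters.

Let $X=X_n=n^{-1/2}(a_n(p,q))_{1\le p,q\le n}$ be a real symmetric random matrix. Fix a partition of $\{2,\dots,2n\}$ into intervals $I$. The \emph{band} $Y_I$ is the matrix that agrees with $X$ at the positions with $p+q\in I$ and vanishes elsewhere. We assume the following.
\begin{enumerate}
\item[(A1)] $\E a_n(p,q)=0$, and $\sup_{n,p,q}\E|a_n(p,q)|^k<\infty$ for every $k$.
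\item[(A2)] The covariance matrix of $(a_n(p,q))_{p\le q}$ is at least $\kappa$ times the identity, for a constant $\kappa>0$.
\item[(A3)] The bands $Y_I$ are independent.
\end{enumerate}
We consider narrow bands and wide bands. In both conditions $\delta>0$ is an arbitrarily small constant.
\begin{enumerate}
\item[(B1)] $|I|\le n^{1/4-\delta}$ for all $I$.
\item[(B2)] $|I|\le n^{-\delta}\max(\min I,\sqrt n)$ for all $I$, and there are deterministic numbers $b_I$ with $\|Y_I\|\prec b_I$ and $\sum_I b_I^3\le n^{-\delta}$.
\end{enumerate}
By (A1) we always have $\|Y_I\|\prec|I|/\sqrt n$. Hence (B1) implies (B2).

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X$, and let $\mu_n=\frac1n\sum_j\delta_{\lambda_j}$. The measures $\E\mu_n$ have bounded second moments, so they converge along subsequences. We write $\mathrm{Sine}_1$ for the bulk point process of the GOE with intensity one. Point configurations carry the vague topology.

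\begin{theorem}\label{thm:univ}
Suppose that (A1), (A2), (A3) and one of (B1), (B2) hold, and that $\E\mu_n\to\mu$ weakly. Then $\mu$ has a continuous density $\rho$. For every compact interval $J$ of positive length on which $\rho>0$, and every bounded continuous function $F$ of point configurations,
\[
\frac1{|J|}\int_J F\Big(\sum_j\delta_{n\rho(x)(\lambda_j-x)}\Big)\,dx\longrightarrow \E F(\mathrm{Sine}_1)\qquad\text{in probability.}
\]
\end{theorem}

\begin{theorem}\label{thm:local}
In the situation of Theorem \ref{thm:univ}, $\mu$ is the free convolution of a probability measure with the semi-circle law of variance $\kappa/4$. For every $\eps>0$ the following statements hold with overwhelming probability.
\begin{enumerate}[(i)]
\item The Stieltjes transforms of $\mu_n$ and $\mu$ differ by $o(1)$ at $x+i\eta$, uniformly in $x\in J$ and $n^{-1+\eps}\le\eta\le1$.
\item All coordinates of all normalized eigenvectors with eigenvalue in $J$ have modulus at most $n^{-1/2+\eps}$.
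\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bits}
For every $\eps>0$ and all large $n$, one can compute in polynomial time, from at most $n^\eps$ fair random bits, a symmetric matrix $(a_n(p,q))$ with entries $\pm1$ such that the conclusions of Theorems \ref{thm:univ} and \ref{thm:local} hold with $\mu$ the standard semi-circle law.
\end{theorem}

\begin{remark}
The ensembles of \cite{Sch} correspond to $|I|=1$. Suppose that distinct entries of a skew-diagonal have a constant correlation $c_n\ge0$ with $c_n\to c<1$, as in condition (C2) of \cite{Sch}. Then (A2) holds, and we obtain GOE statistics wherever the density of $\nu_c$ is positive. This includes Curie--Weiss skew-diagonals at every positive temperature. The weakly correlated ensembles of \cite{Sch} are covered whenever they satisfy (A2), for example when the entries are uncorrelated.
\end{remark}

\section{Preliminaries, Notation and Local Estimates}\label{sec:prelim}

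We write $\av A=\frac1n\tr A$, and $\|A\|_q$ is the unnormalized Schatten norm. Scalars are identified with multiples of the identity. $W$ is a GOE matrix with off-diagonal variance $1/n$, and $W(s)$ is the corresponding Brownian motion. Thus
\begin{equation}\label{eq:goe}
\E WFW=\av F+\tfrac1nF^T,\qquad \E\tr(WF)\tr(WF')=\tfrac1n\tr(FF'+F^TF').
\end{equation}
For deterministic $S$, Chevet's inequality and Gaussian concentration give
\begin{equation}\label{eq:chevet}
\|SWS^T\|\prec n^{-1/2}\|S\|\|S\|_2,\qquad \|SWS^T\|_2\prec n^{-1/2}\|S\|_2^2 .
\end{equation}
All quantities below have polynomial moduli of continuity in time and in the spectral parameters. By a union bound over a fine grid, bounds of the form $\prec$ therefore hold simultaneously in these variables. We use this without further mention.

\subsection{The reference density}
Let $\nu$ be a probability measure with Stieltjes transform $m_\nu$. The Stieltjes transform $m$ of its free convolution with the semi-circle law of variance $t$ is the unique solution with $\Im m>0$ of $m=m_\nu(\omega)$, $\omega=z+tm$. It extends continuously to the real line \cite{Biane}, and
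\begin{equation}\label{eq:fc}
t\int\frac{d\nu(\lambda)}{|\lambda-\omega|^2}\le1,\qquad |m|\le t^{-1/2},\qquad |m'|\le\frac1{2t^2(\Im m)^2}.
\end{equation}
The first bound comes from the imaginary part of the equation, and it implies the second. The third follows from $m'=m_\nu'/(1-tm_\nu')$ and $\Re(1-tm_\nu'(\omega))\ge2t(\Im m)^2$. Uniqueness gives the following stability property. If $\Im\tilde m\geq0$ and $t|e|<\Im z$, then
\begin{equation}\label{eq:stab}
\tilde m=m_\nu(z+t\tilde m)+e\quad\Longrightarrow\quad\tilde m=m(z+te)+e .
\end{equation}

From now on we fix the intervals $I$, the numbers $b_I$ and $v=\kappa/4$. After decreasing $\delta$ we may assume that $b_I\ge1/n$. Let $\Sigma$ and $\Sigma_W$ be the covariances of $X$ and $W$. We call $X$ \emph{admissible} if it satisfies (A1), (A3) and (B2), and if $\Sigma\ge(v+2u)\Sigma_W$ for some constant $u>0$. The matrix in Theorem \ref{thm:univ} is admissible. A band may be replaced by an independent Gaussian band with the same or a smaller covariance without violating (B2). This follows from the tail bound for Gaussian matrix series \cite[Theorem 4.1.1]{Tropp}.

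For admissible $X$, let $X_*$ be the centered Gaussian matrix with covariance $\Sigma-v\Sigma_W$, and let $\mu_*$ be its expected eigenvalue distribution. From here on, $m$ denotes the Stieltjes transform of the free convolution of $\mu_*$ with the semi-circle law of variance $v$. It depends on $n$ and $\Sigma$ only.

By \eqref{eq:fc}, $(\Im m)^3$ is Lipschitz, uniformly in $n$. We say that a statement holds \emph{in the bulk} if, for each constant $c>0$, it holds uniformly in the real $x$ with $\Im m(x)\ge c$. These $x$ lie in a bounded set, because $\mu_*$ has bounded second moment. On a fixed neighbourhood of such an $x$, and up to any fixed height, $\Im m$ is bounded from below and $m$ is Lipschitz.

\subsection{Weights and centering}
For a symmetric matrix $H$ and $z=x+i\eta$ with $0<\eta\le C$, we put $N=n\eta$ and
\[
G(z)=(H-z)^{-1},\qquad\Gamma(z)=\Im G(z),\qquad R(z)=1+\sum_{l\ge0:\,2^l\eta\le1}\Gamma(x+i2^l\eta).
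\]
We add the subscript $H$ when necessary. The spectral theorem gives $R\asymp1+|G|$. It also shows that, for $\eta\le\eta'$ and $|x-x'|\le\eta'$,
\begin{equation}\label{eq:mono}
R(x+i\eta)\le C\frac{\eta'}\eta R(x'+i\eta'),\qquad\Gamma(x+i\eta)\ge\frac\eta{\eta'}\Gamma(x+i\eta').
\end{equation}
If $R\le CR'$, then $\|R^{1/2}AR^{1/2}\|_q\le C\|R'^{1/2}AR'^{1/2}\|_q$ for all $A$ and $q$. For a real symmetric matrix $A$ we define
\[
\theta_z(A)=\frac{\av{\Gamma A}}{\av\Gamma},\qquad B_z(A)=R^{1/2}\big(A-\theta_z(A)\big)R^{1/2}.
\]
The size of $B_z(A)$ measures how far $A$ is from acting as a scalar on the eigenvectors with eigenvalues near $x$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Let $\|R^{1/2}VR^{1/2}\|\le\eps\le n^{-c}$. Then
\[
\|R^{-1/2}(G_{H+V}(w)-G_H(w))R^{-1/2}\|\le C\eps\qquad\text{for }w=x\pm i2^l\eta,\ l\geq 0,
\]
and hence $R_{H+V}=R^{1/2}(1+O(\eps\log n))R^{1/2}$. Moreover,
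\[
\|R^{-1/2}(\Gamma_{H+V}-\Gamma_H)R^{-1/2}\|_2\le C\eps\eta\|R\|_2 .
\]
This also holds for complex $V$, if $\Gamma(w)$ is read as $(G(w)-G(\bar w))/2i$.
\item Suppose that $\av R\prec1\prec\av\Gamma$. Let $B'=R^{1/2}(A-\theta')R^{1/2}$ for some $\theta'\in\mathbb R$. Then $\|B_z(A)\|_2\prec\|B'\|_2$ and $\|B_z(A)\|\prec\|B'\|+N^{-1/2}\|B'\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the Neumann series together with $|G(w)|\le CR$ and $\Gamma=\eta G(z)G(\bar z)$. For (ii), note that $\Gamma\le C\eta R^2$, $\|R\|\le C/\eta$ and $\|R\|_2^2\prec n/\eta$. Therefore
\[
|\theta_z(A)-\theta'|=\frac{|\tr(R^{-1}\Gamma B')|}{\tr\Gamma}\prec\sqrt{\eta/n}\,\|B'\|_2 .
\]
Multiplying by $\|R\|_2$ and by $\|R\|$ gives the two bounds.
\end{proof}

\subsection{The local estimates}
Let $\Lambda=n^\tau$, where $\tau>0$ is sufficiently small in terms of $\delta$. In an exponent of $\Lambda$, the letter $C$ always denotes an absolute constant, so we may assume that $\Lambda^C\le n^{\delta/200}$. The size of the corner used on the scale $\eta$ is
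\[
\ell(\eta)=\min\big(n,\lceil\Lambda n\sqrt\eta\,\rceil\big).
\]

\begin{proposition}\label{prop:local}
Let $X$ be admissible. For $x$ in the bulk and $\Lambda^{100}/n\le\eta\le3$, the matrix $H=X$ satisfies
\begin{align}
&|\av{G(z)}-m(z)|\prec\Lambda^{-10},\tag{L}\\
&1\prec\Gamma(z)_{pp}\prec1,\tag{D}\\
&\|B_z(A)\|_2\prec\|A\|_2,\qquad\|B_z(A)\|\prec\|A\|+N^{-1/2}\|A\|_2,\tag{E}
\end{align}
uniformly in $p$ and in deterministic real symmetric $A$. The same bounds hold for $H=X-Y_I$ whenever $\min I\le2\ell(\eta)$.
\end{proposition}

If (D) holds at all heights from $\eta$ upwards, then $R_{pp}\prec1$. At heights of order one, (D) and (E) are trivial for $X$, $X-Y_I$ and $X_*$. Indeed, $\Gamma_{pp}\ge\eta\|(H-z)e_p\|^{-2}$ by Jensen's inequality, and $\|He_p\|\prec1$ by (A1).

\section{Proving the Local Estimates}\label{sec:local}

We first show that a Gaussian block carries (D) and (E) to a smaller scale, provided that the block acts almost as a scalar. We then verify this condition for the corner. Next we show that the bands meeting the corner may be exchanged for Gaussian ones. An induction on the scale completes the proof.

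\subsection{Adding a Gaussian block}
Let $H$ be a deterministic symmetric matrix and $P$ a real orthogonal projection. Let $u>0$ be a constant, let $0<\theta\le1$ and $\sigma\in\mathbb R$, and put $t=u\theta^2$. Let $\fm(w)$ be the solution with positive imaginary part of
\[
\fm=\av{G_H(w+\sigma+t\fm)}.
\]
Fix $z=x+i\eta$ with $\eta\le Ct$. Put $K=1+t/\eta$ and, for a small constant $c>0$,
\[
\mathcal U=\{w:\ |\Re w-x|\le c\Im w,\ \eta/2\le\Im w\le2\max(1,\eta)\}.
\]
For $0\le s\le1$ and $w\in\mathcal U$ we write $y=\Im w$ and define
\begin{gather*}
H_s=H+\sqrt u\,PW(s)P,\qquad w_s=w+(1-s)(\sigma+t\fm(w)),\qquad G_s(w)=(H_s-w_s)^{-1},\\
R_s=1+\sum_{l\ge0:\,2^l\eta\le1}\Im G_s(x+i2^l\eta),\qquad\mathcal E=u\av{PG_s(w)}P-t\av{G_s(w)}-\sigma .
\end{gather*}

\begin{lemma}\label{lem:flow}
Let $K/N\le\eps\le K^{-3}n^{-c}$. Suppose that, uniformly in $s$ and $w\in\mathcal U$, and with $G=G_s(w)$,
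\begin{enumerate}
\item[(F1)] $\Im\fm\ge c$ and $|\fm|+t|\fm'|\le C$;
\item[(F2)] $H$ satisfies (D) and (E) at the points $w_0$;
\item[(F3)] $\theta R_s^{1/2}(P-\theta)R_s^{1/2}$ has operator norm $\prec\eps$ and Hilbert--Schmidt norm $\prec\eps\sqrt N$;
\item[(F4)] $|G|^{1/2}\mathcal E|G|^{1/2}$ has operator norm $\prec\eps$ and Hilbert--Schmidt norm $\prec\eps\sqrt{ny}$.
\end{enumerate}
Then $H_1$ satisfies (D) and (E) at $z$, and $|\av{G_{H_1}(z)}-\fm(z)|\prec K\eps$.
\end{lemma}

\begin{proof}
Put $\eta_s=\eta+(1-s)t$. By (F1), we have $\Im w_s\asymp y+(1-s)t$ and $|w_s-z_s|\le Cy$. Hence $|G_s(w)|\le CR_s$ and $R_s\le C(\log n)R_{H_s}(z_s)$. Since $\eta_s\le C\theta^2$, (F3) gives
\begin{equation}\label{eq:P}
\|R_s^{1/2}PR_s^{1/2}\|\prec\theta/\eta_s .
\end{equation}
We also have
\begin{equation}\label{eq:bilip}
|w_s-w_s'|\asymp|w-w'|,\qquad w,w'\in\mathcal U .
\end{equation}
The upper bound follows from (F1). For the lower bound, let $\zeta=t(\fm(w)-\fm(w'))/(w_0-w_0')$. Then $w_s-w_s'=(1-s\zeta)(w_0-w_0')$. By \eqref{eq:fc} and the Cauchy--Schwarz inequality, $|\zeta|\le1$, and so $|1-\zeta|\le2|1-s\zeta|$.

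Let $f=\av{G_s(w)}-\fm(w)$, which vanishes at $s=0$. It\^o's formula and \eqref{eq:goe} give
\begin{equation}\label{eq:ito}
dG=-\sqrt u\,GP\,dW\,PG+G\mathcal DG\,ds,\qquad\mathcal D=tf+\mathcal E+\frac unPGP .
\end{equation}
For an adapted matrix $F$, \eqref{eq:P} shows that the quadratic variation of $\int\tr(F\,dG)$ grows at a rate
\begin{equation}\label{eq:qv}
\prec\frac t{n\eta_s^2}\|R_s^{1/2}FR_s^{1/2}\|_2^2 .
\end{equation}
We will use that $\int_0^1t(n\eta_s^2)^{-1}ds\le1/N$ and $\int_0^1t\eta_s^{-1}ds\prec1$. Martingales are bounded through their quadratic variation by the Burkholder--Davis--Gundy inequality.

\emph{Step 1: The trace.} Stop the process when $\sup_w|f|$ reaches $(\log n)^{-2}$. Until then, $\av{R_s}\prec1$ and $\|G\|_2^2\le Cn/y$. By \eqref{eq:P} and (F3), the term $\frac unPGP$ satisfies the bounds in (F4), because $K/N\le\eps$. The martingale part of $f$ is $\prec1/N$, and its drift is $tf\av{G^2}$ plus a term $\prec\eps$. Now $|\av{G^2}|\le(\Im\fm+|f|)/\Im w_s$, and $\Im w_s$ decreases at the rate $t\Im\fm$. Hence $\exp\int t|\av{G^2}|\,ds\le CK$. Gronwall's inequality yields $f\prec K\eps$. In particular, with overwhelming probability the process is never stopped. It follows that
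\begin{equation}\label{eq:D}
\big\||G|^{1/2}\mathcal D|G|^{1/2}\big\|\prec K^2\eps,\qquad\big\||G|^{1/2}\mathcal D|G|^{1/2}\big\|_2\prec K^2\eps\sqrt{ny}.
\end{equation}

\emph{Step 2: The diagonal entries.} By (F2), $(R_0)_{pp}\prec1$. Stop when $(R_s)_{pp}$ reaches $n^\gamma$, with $\gamma>0$ small. By \eqref{eq:ito}--\eqref{eq:D}, each entry $G_s(w)_{pp}$ changes by $\prec n^\gamma(K^2\eps+N^{-1/2})$, which is at most a negative power of $n$. So this process is not stopped either, and (D) follows from (F2).

\emph{Step 3: The equation for (E).} Given $A$, put
\begin{gather*}
\alpha=\|A\|_2,\qquad a=\|A\|+N^{-1/2}\alpha,\qquad A^\circ=A-\theta_{z_0}(A),\\
B=R_s^{1/2}A^\circ R_s^{1/2},\qquad\Phi_k=\tr B^{2k}=\tr(R_sA^\circ)^{2k}.
\end{gather*}
Here $\theta_{z_0}$ is computed for $H$, so $A^\circ$ does not depend on time. We show by induction on $k\geq1$ that
\begin{equation}\label{eq:Phi}
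\Phi_k\prec\alpha^2a^{2k-2}\qquad\text{for all }s .
\end{equation}
At $s=0$ this follows from (F2). Stop when $\Phi_k$ reaches $n^\gamma\alpha^2a^{2k-2}$. Put $F_j=R_s^{-1/2}B^jR_s^{-1/2}$. The first order term in It\^o's formula for $\Phi_k$ is $2k\tr(F_{2k}\,dR_s)$. By \eqref{eq:qv} and \eqref{eq:D}, its integral is
\[
\prec(N^{-1/2}+K^2\eps)\,n^\gamma\alpha^2a^{2k-2}.
\]
By \eqref{eq:goe}, the second order term is a linear combination of $O(\log^2n)$ expressions
\begin{equation}\label{eq:second}
\frac1n\tr(PGF_jG')\tr(PG'F_{2k-j}G)+\frac1n\tr\big[PGF_jG'P\,(PG'F_{2k-j}GP)^T\big]
\end{equation}
with bounded coefficients. Here $1\le j\le2k-1$, and $G,G'$ are resolvents occurring in $R_s$ or their adjoints. By \eqref{eq:P} and H\"older's inequality, the last summand is $\prec t(n\eta_s^2)^{-1}\Phi_k$, which is negligible. We claim that
\begin{equation}\label{eq:T}
\tr(PGF_jG')\prec\frac\theta{\eta_s}T_j,\qquad\text{where }T_1=\alpha\sqrt{n\eta_s}\text{ and }T_j=\tr|B|^j\text{ for }j\ge2 .
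\end{equation}
For $j\ge2$ this is immediate from \eqref{eq:P}. The case $j=1$ is proved in Step 4.

Assume \eqref{eq:T}. For $k=1$ we have $T_1^2/(n\eta_s)=\alpha^2$. For $k\ge2$, the induction hypothesis and the Cauchy--Schwarz inequality give $T_j\prec\alpha^2a^{j-2}$ for $2\le j\le2k-2$, and $T_{2k-1}\prec n^{\gamma/2}\alpha^2a^{2k-3}$. Since $\alpha\le a\sqrt{n\eta_s}$, in all cases
\[
\frac{T_jT_{2k-j}}{n\eta_s}\prec n^{\gamma/2}\alpha^2a^{2k-2}.
\]
The first summand in \eqref{eq:second} is bounded by $t/\eta_s$ times this quantity. Altogether, $\Phi_k\prec n^{\gamma/2}\alpha^2a^{2k-2}$ up to the stopping time. As $\gamma$ is arbitrary, \eqref{eq:Phi} follows. Taking $k=1$ and $k$ large, we obtain $\|B\|_2\prec\alpha$ and $\|B\|\prec a$ at $s=1$. Lemma \ref{lem:basic}(ii) then gives (E).

\emph{Step 4: The case $j=1$ of \eqref{eq:T}.} We may use that $\|B\|_2\le n^{\gamma/2}\alpha$. Let $\varphi_s(w)=\tr(G_s(w)A^\circ)$. By the choice of the centering, $\varphi_0(z)$ is real. The resolvent identity and (F2) give
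\[
|\varphi_0(w)-\varphi_0(z)|\prec|w_0-z_0|\,\|G_0(w)\|_2\,\alpha\prec y\sqrt{n/t}\,\alpha .
\]
By \eqref{eq:ito}--\eqref{eq:D}, $|\varphi_s(w)-\varphi_0(w)|\prec K^2\eps\sqrt{ny}\,n^{\gamma/2}\alpha$. Since $\sqrt{ny}\le y\sqrt{2Kn/t}$, we conclude for small $\gamma$ that
\begin{equation}\label{eq:phi}
|\varphi_s(w)-\varphi_0(z)|\prec y\sqrt{n/t}\,\alpha,\qquad w\in\mathcal U .
\end{equation}
The number $\tr(GG'A^\circ)$ is a divided difference of the function $\omega\mapsto\tr((H_s-\omega)^{-1}A^\circ)$. Suppose first that $G\ne G'$, and let $y,y'$ be the corresponding heights $2^l\eta$. The two spectral parameters are at distance at least $c\max(y,y')$. This is clear if they lie in opposite half planes, and it follows from \eqref{eq:bilip} otherwise. Because $\varphi_0(z)$ is real, \eqref{eq:phi} gives $\tr(GG'A^\circ)\prec\sqrt{n/t}\,\alpha$. For $G=G'$, the same bound follows from \eqref{eq:phi}, Cauchy's estimate and \eqref{eq:bilip}. Splitting $P=\theta+(P-\theta)$ and using (F3), we get
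\[
\tr(PGA^\circ G')\prec\theta\sqrt{n/t}\,\alpha+\frac{\eps\sqrt N}\theta n^{\gamma/2}\alpha\prec\sqrt n\,\alpha\le C\frac\theta{\eta_s}T_1 .\qedhere
\]
\end{proof}

We will apply Lemma \ref{lem:flow} conditionally on a random matrix $H$ that is independent of $W(s)$.

\subsection{The corner acts as a scalar}
Let $\Lambda^{100}/n\le\eta\le\Lambda^{-100}$ and $\ell=\ell(\eta)$. Let $P$ be the projection onto the first $\ell$ coordinates. For a matrix $H$ and a constant $u>0$ put
\begin{equation}\label{eq:param}
z'=x+i\Lambda^4\eta,\quad\theta=\theta_{z'}(P),\quad\beta=\av{G(z')(P-\theta)},\quad t=u\theta^2,\quad\sigma=u\theta\beta .
\end{equation}
By the definition of $\theta$, the number $\beta$ is real.

\begin{lemma}\label{lem:corner}
Let $H$ be admissible and satisfy (L), (D) and (E) in the bulk at all heights in $[\Lambda\eta,3]$. Then, for $x$ in the bulk, $\Lambda^2\eta\prec t\prec\Lambda^2\eta$ and $\sigma\prec t$. Conditions (F1)--(F4) hold with $\eps=\Lambda^{-15}$. Moreover, $|\fm(w)-m(w)|\prec\Lambda^{-10}$ for $w\in\mathcal U$ and for $w=x$.
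\end{lemma}

\begin{proof}
Write $R'=R_H(z')$ and $P^\circ=P-\theta$. By (D), we have $\ell/n\prec\theta\prec\ell/n$, $\av{PR'}\prec\theta$ and $\beta\prec\theta$. This gives the bounds on $t$ and $\sigma$.

Let $\Re w$ be near $x$ and $0\le\Im w\le5/2$, and put $\omega=w+\sigma+t\fm(w)$. By \eqref{eq:fc}, $|\omega-w|\le|\sigma|+\sqrt t\prec\Lambda^{-40}$. The function $\Im\av{G_H(\omega)}/\Im\omega$ decreases with $\Im\omega$. If $\Im\omega<\Lambda\eta$, then (L) would make it at least $c/(\Lambda\eta)>1/t$, contradicting \eqref{eq:fc}. Thus (L), (D) and (E) apply at $\omega$. This gives (F2) and $|\fm-m|\prec\Lambda^{-10}$. Cauchy's estimate gives $t|\fm'|\prec t+\Lambda^{-8}$ on $\mathcal U$, and (F1) follows.

We have $\ell\ge\Lambda^4N$. By (E),
\begin{equation}\label{eq:que}
\|B_{z'}(P)\|_2\prec\sqrt\ell,\qquad\|B_{z'}(P)\|\prec\sqrt{\frac\ell{\Lambda^4N}},\qquad\|R'^{1/2}PR'^{1/2}\|\prec\frac\ell{\Lambda^4N}.
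\end{equation}
Since $\ell^2/n\asymp\Lambda^2N$, \eqref{eq:chevet} shows that $V=\sqrt u\,PW(s)P$ satisfies
\begin{equation}\label{eq:V}
\|R'^{1/2}VR'^{1/2}\|\prec\Lambda^{-1},\qquad\|R'^{1/2}VR'^{1/2}\|_2\prec\Lambda\sqrt N .
\end{equation}
Hence $R_{H_s}(z')\asymp R'$ by Lemma \ref{lem:basic}(i), and $R_s\le C\Lambda^4(\log n)R'$ by \eqref{eq:mono}. The small parameter of the argument is
\begin{equation}\label{eq:small}
\theta\sqrt{\ell/N}\prec\Lambda^{3/2}\eta^{1/4}\le\Lambda^{-23}.
\end{equation}
Together with \eqref{eq:que}, it gives (F3), even with $\Lambda^{-19}$ in place of $\eps$.

For (F4) we write, with $G=G_s(w)$,
\[
\mathcal E=u\av{PG}P^\circ+u\theta\big(\av{P^\circ G}-\beta\big).
\]
As $\av{PG}\prec\Lambda^4\theta$, the first term satisfies (F4) by the bound just proved. For the second term we compare $G$ with $G_{H_s}(z')$, and the latter with $G_H(z')$, by the resolvent identity. We have $|w_s-z'|\prec\Lambda^4y$ and $\|G\|_2^2\le\|G\|\tr|G|\prec\Lambda^4n/y$. With \eqref{eq:que} and \eqref{eq:V} this yields
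\[
\av{P^\circ G}-\beta\prec\frac{\sqrt\ell}n\Big(\Lambda^6\sqrt{ny}+\Lambda\sqrt N\Big)\prec\Lambda^6\sqrt{\ell/N}\,y .
\]
By \eqref{eq:small}, the second term of $\mathcal E$ is a scalar $\prec\Lambda^{-17}y$. Multiplying it by $\|G\|$ and by $\|G\|_2$ gives (F4).
\end{proof}

\subsection{Exchanging the bands}
Let $X^{(\ell)}$ be obtained from $X$ by replacing each band with $\min I\le2\ell$ by an independent centered Gaussian band with the same covariance. Suppose that $\ell\ge\sqrt n$. By (B2), these bands have $|I|\le2n^{-\delta}\ell$ and total width at most $3\ell$. By (A1), $\|Y_I\|_2^2\prec\ell|I|/n$. We put
\begin{equation}\label{eq:xi}
\xi_I=b_I+\Big(\frac{\ell|I|}{nN}\Big)^{1/2},\qquad\text{so that}\qquad\sum_{\min I\le2\ell}\xi_I^3\le\Lambda^Cn^{-\delta/2}\quad\text{if }\ell^2\le\Lambda^{101}nN .
\end{equation}
The bound (E) controls a band only up to a scalar, and this scalar may be much larger than $\eta$. We remove it by integrating over the energy.

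\begin{lemma}\label{lem:swap}
Let $\eta\le\eta'\le\min(3,\Lambda^{101}\eta)$, $\sqrt n\le\ell\le n$ and $\ell^2\le\Lambda^{101}nN$. Suppose that $X'-Y_I'$ satisfies (D) and (E) in the bulk at all heights in $[\eta',3]$, for every admissible $X'$ and every $I$ with $\min I\le2\ell$. Let $X$ be admissible.
\begin{enumerate}[(i)]
\item If $X^{(\ell)}$ satisfies (L), (D) and (E) in the bulk at height $\eta$, then so does $X$.
\item If $X$ satisfies them in the bulk at all heights in $[\eta,3]$, then $X-Y_I$ satisfies them at height $\eta$, for $\min I\le2\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a bulk point $x_0$. Let $\Phi(H,x)$ be one of the functions
\[
1+\Lambda^{20}|\av G-m(x_0+i\eta)|^2,\qquad\Gamma_{pp}+\Gamma_{pp}^{-1},\qquad1+\Big(\frac{\tr B^2}{\alpha^2}\Big)^k+\frac{\tr B^{2k}}{na^{2k}} .
\]
They are evaluated at $z=x+i\eta$, with $B=B_z(A)$, $\alpha=\|A\|_2$ and $a=\|A\|+N^{-1/2}\alpha$. As $k$ is arbitrary, it suffices to prove that $\Phi(X,x_0)\prec1$. We have $\Phi\ge1$, and $\Phi(H+c,x+c)=\Phi(H,x)$ for real $c$. The function $\Phi$ and its derivatives are bounded by polynomials in $n$, $\|H\|$ and $|x|$. By (A1), exceptional events therefore contribute $O(n^{-D})$ to all expectations below.

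For $q\in\mathbb N$ and $h=n^{-\delta/20}$ put
\[
\chi(x)=\frac1{\cosh((x-x_0)/h)},\qquad\mathcal J(H)=\int\chi(x)\Phi(H,x)^q\,dx .
\]
Call $x$ \emph{near} if $|x-x_0|\le h\log^2n$. The remaining $x$ contribute $O(n^{-D})$ to $\mathcal J$ and to its derivatives. Since $m$ is Lipschitz near $x_0$, the assumption gives $\E\mathcal J(X^{(\ell)})\prec1$. We will show that $\E\mathcal J(X)\prec1$. This suffices, because $\Phi(X,x_0)^q\prec n^{C'}\mathcal J(X)$ with $C'$ independent of $q$.

We exchange the bands one at a time. All intermediate matrices are admissible and have the same $m$. Consider one exchange. Let $H$ be the sum of the other bands, and let $Y$ be either $Y_I$ or its Gaussian counterpart. Put $\vartheta(x)=\theta_{x+i\eta'}(Y)$, computed for $H$. Then $|\vartheta|\le\|Y\|\prec\xi_I$. Since $Y$ is independent of $H$, we may apply (E) at height $\eta'$ with $A=Y$. At that height, $\vartheta'=\av{\Im(G^2)(Y-\vartheta)}/\av\Gamma$. Using \eqref{eq:mono}, we obtain for near $x$, at height $\eta$,
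\begin{equation}\label{eq:cavity}
\|R^{1/2}(Y-\vartheta)R^{1/2}\|\prec\Lambda^C\xi_I,\qquad\vartheta'\prec\xi_I,\qquad\Lambda^{-C}\prec\Gamma_{pp},\qquad R_{pp}\prec\Lambda^C .
\end{equation}
For real $s$, the substitution $x\mapsto x+s\vartheta(x)$ gives
\begin{equation}\label{eq:subst}
\mathcal J(H+sY)=\int\chi(x+s\vartheta)\,\Phi\big(H+s(Y-\vartheta),x\big)^q\,(1+s\vartheta')\,dx .
\end{equation}

For near $x$ we continue the integrand to complex $s$ with $|s|\le r_I\coloneqq n^{-\delta/10}/\xi_I$. To do so, we write $G(\bar z)$ for $G(z)^*$ and $\tr(R(A-\theta_z(A)))^{2k}$ for $\tr B^{2k}$. By \eqref{eq:cavity}, Lemma \ref{lem:basic}(i) applies on this disc with $\eps=\Lambda^Cn^{-\delta/10}$. It has three consequences.
\begin{itemize}
\item $\av G$ and $\Gamma_{pp}$ change by $\prec\Lambda^Cn^{-\delta/10}$.
\item $R$ is replaced by $R^{1/2}(1+o(1))R^{1/2}$.
\item $\theta_z(A)$ changes by $\prec\Lambda^Cn^{-\delta/10}\sqrt{\eta/n}\,\|B\|_2$. This changes $\|B\|_2$ by at most $\|B\|_2$, and $\|B\|_{2k}$ by at most $n^{1/2k}N^{-1/2}\|B\|_2$.
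\end{itemize}
Hence $|\Phi|\le C_k\Phi(H,x)$ on the disc, in each of the three cases. Furthermore, $|s\vartheta|\le h$ and $|s\vartheta'|\le1$ there. So the near part of \eqref{eq:subst} is holomorphic and bounded by $C_{k,q}\mathcal J(H)$. By \eqref{eq:xi},
\[
\sum_Ir_I^{-3}\le\Lambda^Cn^{-\delta/5}=o(1),
\]
and in particular $r_I\to\infty$. Cauchy's estimate gives, with overwhelming probability,
\[
|\partial_s^j\mathcal J(H+sY)|\le C_{k,q}\,r_I^{-j}\mathcal J(H)+n^{-D},\qquad0\le s\le1,\quad1\le j\le3 .
\]
The Taylor polynomials of degree two at $s=0$ have the same expectation for both choices of $Y$. The bound for $j=1$ shows that $\mathcal J(H)\le2\mathcal J(H+Y)+2n^{-D}$. Thus one exchange multiplies $\E\mathcal J$ by $1+O(r_I^{-3})$, up to an error $O(n^{-D})$. The product of these factors is bounded, which proves (i).

(ii) Let $H=X-Y_I$ and $Y=Y_I$. By \eqref{eq:cavity}, Lemma \ref{lem:basic}(i) compares $H$ at $z$ with $X$ at $z+\vartheta$. We find that $R_H(z)\asymp R_X(z+\vartheta)$, and that $\av G$ and $\Gamma_{pp}$ differ by $\prec\Lambda^C\xi_I$. This gives (L) and (D). Lemma \ref{lem:basic}(ii) gives (E).
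\end{proof}

\subsection{Induction on the scale}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We treat all admissible matrices simultaneously.

First let $\Lambda^{-100}\le\eta\le3$. The Gaussian matrix $X^{(n)}$ has the law of $X_*+\sqrt vW$. By (A3) and (B2), for real symmetric $F$,
\[
\E\tr(X_*F)^2\le\E\tr(XF)^2\le\max_I\E\|Y_I\|_2^2\,\|F\|_2^2\le Cn^{1-\delta}\|F\|_2^2 .
\]
Gaussian concentration therefore gives $\av{G_{X_*}(\omega)}-m_{\mu_*}(\omega)\prec n^{-\delta/2}(\Im\omega)^{-2}$. We apply Lemma \ref{lem:flow} with
\[
H=X_*,\qquad P=1,\qquad\theta=1,\qquad\sigma=0,\qquad u=v,\qquad\eps=K/N .
\]
By \eqref{eq:stab}, $\fm-m\prec\Lambda^Cn^{-\delta/2}$ on $\mathcal U$, and (F1) follows from \eqref{eq:fc}. The points $w_0$ have height of order one, so (F2) is trivial. The matrices in (F3) and (F4) vanish. Hence $X^{(n)}$ satisfies (L), (D) and (E). Lemma \ref{lem:swap} with $\eta'=3$ and $\ell=n$ proves the proposition in this range.

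Now suppose that the proposition holds at all heights in $[\Lambda\eta,3]$, where $\Lambda^{100}/n\le\eta\le\Lambda^{-100}$. Let $\ell=\ell(\eta)$, and let $P$ be the projection onto the first $\ell$ coordinates. Every band meeting the upper left $\ell\times\ell$ block of $X^{(\ell)}$ is Gaussian. Since $\Sigma\ge(v+2u)\Sigma_W$, we have the equality in law
\begin{equation}\label{eq:split}
X^{(\ell)}=H+\sqrt u\,PWP,
\end{equation}
where $H$ is admissible and independent of $W$.

The Gaussian matrices $H_*$ and $X_*$ can be coupled so that their difference has rank at most $\ell\le2\Lambda^{-49}n$. By interlacing and \eqref{eq:stab}, the functions $m$ of $H$ and of $X$ differ by $O(\Lambda^{-10})$ at heights at least $\Lambda^{-10}$. By \eqref{eq:fc}, they then have the same bulk and differ by $O(\Lambda^{-10})$ at all heights above it.

The induction hypothesis for $H$ allows us to apply Lemmas \ref{lem:corner} and \ref{lem:flow}, with $K\eps\prec\Lambda^{-13}$. Thus $X^{(\ell)}$ satisfies (L), (D) and (E) at height $\eta$. Lemma \ref{lem:swap}(i) with $\eta'=\Lambda\eta$ transfers these bounds to $X$. This extends the range of heights for $X$ by a factor $\Lambda$. Lemma \ref{lem:swap}(ii) then does the same for $X-Y_I$. After at most $1/\tau$ such steps the proof is complete.
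\end{proof}

\section{The Proofs of Theorem \ref{thm:univ}, Theorem \ref{thm:local} and Theorem \ref{thm:bits}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The measures $\mu_*$ are tight. Along any subsequence on which they converge, $m$ converges to the Stieltjes transform of a free convolution $\mu'$ with the semi-circle law of variance $v$. By \eqref{eq:fc}, $\mu'$ has a continuous density. Above compact intervals where this density is positive, the convergence is uniform up to the real line. By (L), the Stieltjes transforms of $\mu$ and $\mu'$ agree on an open set, so $\mu=\mu'$. In particular $\rho$ exists and is continuous, it is Lipschitz near $J$, and $J$ lies in the bulk.

Now choose $\tau<\eps/100$. Statement (i) follows from (L). A normalized eigenvector $\psi$ with eigenvalue $x$ satisfies $\psi(p)^2\le\eta\,\Gamma(x+i\eta)_{pp}$, so (ii) follows from (D).
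\end{proof}

For Theorem \ref{thm:univ} we need the following result.

\begin{proposition}[Theorem 2.2 in \cite{LSY}]\label{prop:lsy}
Let $n^{-1+c}\le g$, $L\le n^{-c}$ and $gn^c\le t\le n^{-c}L^2$. Let $D$ be a deterministic real symmetric matrix with $\|D\|\le n^C$. Suppose that $c\le\Im\av{G_D(w)}\le C$ for $|\Re w|\le L$ and $g\le\Im w\le10$. Multiply the eigenvalues of $D+\sqrt tW$ by $n$ times the density at $0$ of the corresponding free convolution. Then their correlation functions converge vaguely to those of $\mathrm{Sine}_1$.
\end{proposition}

Since $\mathrm{Sine}_1$ is determined by its correlation functions, the rescaled point processes also converge in distribution.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Let $0\le f\in C_c^\infty(\mathbb R)$ and put $\Psi(H,x)=\exp(-\tr f(n(H-x)))$. Let $\mathcal L(r)$ be the Laplace functional at $f$ of $\mathrm{Sine}_1$ rescaled to intensity $r$. Let $\chi$ be smooth with compact support in $\{\rho>0\}$. We show that
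\begin{equation}\label{eq:goal}
\int\chi(x)\,\E\Psi(X,x)\,dx\longrightarrow\int\chi(x)\,\mathcal L(\rho(x))\,dx .
\end{equation}
Throughout, $\eta=\Lambda^{100}/n$ and $\ell=\ell(\eta)\asymp\Lambda^{51}\sqrt n$.

The Helffer--Sj\"ostrand formula reads
\[
\tr f(n(H-x))=\frac1\pi\int\bar\partial\tilde f(\zeta)\,\av{G(x+\zeta/n)}\,d^2\zeta,
\]
where $\tilde f$ has compact support and $\bar\partial\tilde f$ vanishes to a high order on $\mathbb R$. Bounded powers of $|\Im\zeta|^{-1}$ are therefore harmless, and we omit them. Let $z=x+i\eta$ or $z=x+i\Lambda^4\eta$, and let $w=x+\zeta/n$. The identity
\[
G(w)=G(z)+(w-z)G(z)^2+(w-z)^2G(z)G(w)G(z)
\]
and Lemma \ref{lem:basic}(i) show that, for real symmetric $V$ and $R=R_H(z)$,
\begin{equation}\label{eq:micro}
\|R^{1/2}VR^{1/2}\|\le n^{-c}\quad\Longrightarrow\quad\|R^{-1/2}G_{H+V}(w)R^{-1/2}\|\le\Lambda^C .
\end{equation}

\emph{Step 1: The corner becomes Gaussian.} We exchange the bands with $\min I\le2\ell$ as in the proof of Lemma \ref{lem:swap}, with $\eta'=\eta$. The bounds \eqref{eq:cavity} hold by Proposition \ref{prop:local}. We use \eqref{eq:subst} with $\Psi$ in place of $\Phi^q$. By \eqref{eq:cavity}, \eqref{eq:micro} and $\av R\prec1$,
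\[
\partial_s^j\av{G_{H+s(Y-\vartheta)}(w)}\prec\Lambda^C\xi_I^j,\qquad0\le s\le1,\quad1\le j\le3 .
\]
Also $\vartheta\prec\xi_I$, $\vartheta'\prec\xi_I$ and $0\le\Psi\le1$. So the third derivative of the integral in $s$ is $\prec\Lambda^C\xi_I^3$. By \eqref{eq:xi}, the sum of these errors tends to zero. Hence we may replace $X$ in \eqref{eq:goal} by the matrix $H+\sqrt u\,PWP$ of \eqref{eq:split}.

\emph{Step 2: The corner is replaced by a GOE matrix.} Fix $x$ with $\rho(x)>0$, and condition on $H$. Define $z',\theta,\beta,t,\sigma$ by \eqref{eq:param}, and let $R'=R_H(z')$ and $P^\circ=P-\theta$. With an independent copy $W'$ of $W$, put
\[
V_s=\sqrt{su}\,PWP+\sqrt{(1-s)t}\,W'-(1-s)\sigma,\qquad0\le s\le1 .
\]
By \eqref{eq:chevet} and Lemma \ref{lem:corner}, $V_s$ satisfies \eqref{eq:V}. So \eqref{eq:micro} applies with $R'$.

Let $G$ and $G'$ be resolvents of $H+V_s$ at two points of the form $x+\zeta/n$. By Gaussian integration by parts and \eqref{eq:goe}, $\frac d{ds}\E\Psi(H+V_s,x)$ is an integral of expectations of bounded multiples of
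\begin{gather*}
u\av{G^2P}\av{GP}-t\av{G^2}\av G-\sigma\av{G^2}=u\av{G^2P^\circ}\av{GP}+u\theta\av{G^2}\big(\av{GP^\circ}-\beta\big),\\
n^{-2}\tr\big(G^2PGP-\theta^2G^3\big),\qquad n^{-3}\tr\big(G^2PG'^2P-\theta^2G^2G'^2\big).
\end{gather*}
We have $\|R'\|_2\prec n$ and $\tr(PR')\prec\ell$, and $\|R'^{1/2}P^\circ R'^{1/2}\|_2\prec\sqrt\ell$ by \eqref{eq:que}. The resolvent identity, \eqref{eq:V} and \eqref{eq:micro} give $\|R'^{-1/2}(G-G_H(z'))R'^{-1/2}\|_2\prec\Lambda^C$. Up to factors $\Lambda^C$, it follows that
\[
\av{G^2P^\circ}\prec\sqrt\ell,\qquad\av{GP}\prec\frac\ell n,\qquad\theta\av{G^2}\prec\ell,\qquad\av{GP^\circ}-\beta\prec\frac{\sqrt\ell}n .
\]
In the two remaining expressions we replace the factors $P$ by $\theta$ one at a time and use the same bounds. All three expressions are then $\prec\Lambda^C\ell^{3/2}/n\le\Lambda^Cn^{-1/4}$. Therefore
\[
\E\Psi(H+\sqrt u\,PWP,x)=\E\Psi(H-\sigma+\sqrt t\,W',x)+o(1).
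\]

\emph{Step 3: Dyson Brownian motion.} By (L) and \eqref{eq:mono}, the matrix $D=H-\sigma-x$ satisfies the assumptions of Proposition \ref{prop:lsy} with overwhelming probability, for $g=\eta$ and $L=n^{-1/10}$. By Lemma \ref{lem:corner}, $\Lambda\eta\le t\le\Lambda^3\eta$, and the density of the free convolution at $0$ is $\frac1\pi\Im\fm(x)=\rho(x)+o(1)$. Hence the last expectation converges to $\mathcal L(\rho(x))$. Dominated convergence gives \eqref{eq:goal}.

\emph{Step 4: Convergence in probability.} Let $x$ be uniformly distributed on $J$. Let $Q_n$ be the conditional law of $\sum_j\delta_{n\rho(x)(\lambda_j-x)}$ given $X$. By \eqref{eq:goal}, the pair consisting of $x$ and $\sum_j\delta_{n(\lambda_j-x)}$ converges in distribution. Given $x$, the limiting process is $\mathrm{Sine}_1$ rescaled to intensity $\rho(x)$. As $\rho$ is continuous, $\E Q_n$ converges to the law of $\mathrm{Sine}_1$. In particular, the random measures $Q_n$ are tight.

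Let $Q$ be a limit in distribution along a subsequence. A translation of the configuration by a fixed amount corresponds, up to a vanishing error, to a shift of $x$ by $O(1/n)$. Since $\rho$ is Lipschitz near $J$, it follows that $Q$ is almost surely translation invariant. Its mean is the law of $\mathrm{Sine}_1$. This law is mixing, because its cluster functions decay, and so it is extremal among translation invariant laws. Therefore $Q$ equals it almost surely, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bits}]
We may assume that $\eps<1/2$. Partition $\{2,\dots,2n\}$ from left to right into intervals of length $\lfloor n^{-\eps/2}\max(\min I,\sqrt n)\rfloor$, where the last one may be shorter. There are $O(n^{\eps/2}\log n)$ intervals.

Let $k=2\lceil\log^2n\rceil$. Label the pairs $p\le q$ by distinct elements of a field with $2^d$ elements, where $d=\lceil2\log_2n\rceil$. For each band choose independently a uniform polynomial of degree less than $k$ over this field. Let the sign $a_n(p,q)$ be given by the first bit of its value at the label of $(p,q)$. This uses $O(n^{\eps/2}\log^4n)$ bits, and the signs are uniform and $k$-wise independent. So (A1), (A2) and (A3) hold with $\kappa=1$.

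The moment $\E\tr Y_I^k$ is the same as for independent signs. By the noncommutative Khintchine inequality, it is at most $n(Ck|I|/n)^{k/2}$. Hence $\|Y_I\|\prec b_I\coloneqq\sqrt{|I|/n}$, and $\sum_Ib_I^3\le3n^{-\eps/4}$. Thus (B2) holds with $\delta=\eps/5$. Finally, $X_*$ is a Gaussian Wigner matrix, and $\mu_*$ converges to the semi-circle law of variance $1-v$. By the proof of Theorem \ref{thm:local}, every limit point of $\E\mu_n$ is the standard semi-circle law.
\end{proof}

\begin{remark}
Assumption (A2) excludes random Hankel matrices, whose local statistics appear numerically to differ from those of the GOE \cite{BG}. We have not treated degenerate covariances, a single fixed energy, or the spectral edge. The proof also does not apply to cyclic skew-diagonals, as none of them is short.
\end{remark}

\begin{remark}\label{rem:methods}
Several tools are adapted from earlier work. Following resolvents along characteristics is the method of \cite{vSW}. The bound (E) is a form of eigenstate thermalization, which was proved for Wigner matrices in \cite{CES} and with Hilbert--Schmidt norms in \cite{CEH}. Alternating a Gaussian flow with a comparison step is the zigzag strategy of \cite{CEH,EHR}. The idea that a Gaussian block and equidistributed eigenvectors together imply universality comes from the mean-field reduction for band matrices \cite{BEYY}. In \cite{OAI,And}, a GOE perturbation inside a small spectral window is likewise produced from other randomness.

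What is specific to the present argument is the use of a shrinking sequence of corners. On each scale only the bands that are small on that scale are exchanged, and the others are left as they are. In addition, the random centering in (E) and the substitution \eqref{eq:subst} remove the need for a deterministic approximation of the resolvent matrix. This is why no decay of correlations is needed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173 (2019).

\bibitem{BT} D.~Banerjee and H.~Talukdar. Semicircular law with a few independent entries in a random matrix. arXiv:2608.17648.

\bibitem{BDM} M.~Banna, I.-M.~Dabo and F.~Merlev\`ede. Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793.

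\bibitem{Biane} P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997).

\bibitem{BG} E.~Bogomolny and O.~Giraud. Statistical properties of structured random matrices. arXiv:2012.14322.

\bibitem{BEYY} P.~Bourgade, L.~Erd\H{o}s, H.-T.~Yau and J.~Yin. Universality for a class of random band matrices. \emph{Adv. Theor. Math. Phys.} 21 (2017).

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{BDJ} W.~Bryc, A.~Dembo and T.~Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.} 34 (2006).

\bibitem{Che} Z.~Che. Universality of random matrices with correlated entries. \emph{Electron. J. Probab.} 22 (2017).

\bibitem{CDBBT} C.-F.~Chen, A.~Dalzell, M.~Berta, F.~Brand\~ao and J.~Tropp. Sparse random Hamiltonians are quantumly easy. arXiv:2302.03394.

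\bibitem{CEH} G.~Cipolloni, L.~Erd\H{o}s and J.~Henheik. Eigenstate thermalisation at the edge for Wigner matrices. Preprint, 2023.

\bibitem{CES} G.~Cipolloni, L.~Erd\H{o}s and D.~Schr\"oder. Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.} 388 (2021).

\bibitem{And} \emph{Delocalization and bulk universality for finite-volume Anderson models at weak disorder}. arXiv:2612.36895.

\bibitem{EHR} L.~Erd\H{o}s, J.~Henheik and V.~Riabov. Cusp universality for correlated random matrices. Preprint, 2024.

\bibitem{EKS} L.~Erd\H{o}s, T.~Kr\"uger and D.~Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7 (2019).

\bibitem{FL1} O.~Friesen and M.~L\"owe. The semicircle law for matrices with independent diagonals. arXiv:1108.3479.

\bibitem{FL2} O.~Friesen and M.~L\"owe. A phase transition for the limiting spectral density of random matrices. arXiv:1205.6640.

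\bibitem{LSY} B.~Landon, P.~Sosoe and H.-T.~Yau. Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.} 346 (2019). arXiv:1609.09011.

\bibitem{OAI} OpenAI. GOE bulk universality for fixed-degree random regular graphs. Preprint, 2026, github.com/openai/math.

\bibitem{Sch} K.~Schubert. Spectral density for random matrices with independent skew-diagonals. arXiv:1510.06448.

\bibitem{SXT} I.~Soloveychik, Y.~Xiang and V.~Tarokh. Pseudo-Wigner matrices. \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{Tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015).

\bibitem{vSW} P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24 (2019).

\end{thebibliography}

\end{document}
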